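# PERMANENT STAGNATION OF GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite-dimensional Hilbert space GMRES can stagnate permanently, so that every iterate equals the initial guess. We prove that normal operators pass this behavior on to nonnormal ones. Suppose GMRES stagnates permanently for a bounded normal operator $N$ and some right-hand side, and a bounded operator $A$ satisfies $AV=VN$ with $V$ bounded and injective. Then GMRES stagnates permanently for $A$ and some right-hand side, which can be chosen real if $A$ is real. The condition number of $V$ may be infinite and the spectrum may be continuous. The same holds if $XA=NX$ with $X$ bounded and of dense range, and in that case the right-hand sides for which GMRES converges form a Haar null set. We also characterize the finite or countable sets of eigenvalues that force stagnation for every choice of eigenvectors. As a by-product, a bounded operator $T$ on a complex Banach space has a nontrivial closed invariant subspace whenever $XT=NX$, where $X$ is bounded with dense range and $N$ is normal with a nonreducing invariant subspace.

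**Key words.** GMRES, stagnation, nonnormal operators, Krylov solvability, invariant subspaces.

## 1. Introduction

Started from zero, GMRES [16] minimizes $\|b-Ax\|$ over the span of $b,Ab,\dots,A^{m-1}b$. It *stagnates for $m$ steps* if the residual after step $m$ is still $b$. For a nonsingular matrix stagnation must eventually end. For an invertible operator it can be *permanent*, and this is the only obstruction to convergence for all right-hand sides.

Zavorin, O'Leary and Elman [19] separated the roles of eigenvalues and eigenvectors in stagnation. They asked whether stagnation of a normal matrix implies stagnation of every matrix with the same eigenvalues, and proved that it does when the eigenvectors are real [19, §5.2]. Further results for small matrices are in [13]. The question complements the theorem that no spectrum guarantees good behavior of GMRES [9]: it asks which spectra guarantee bad behavior.

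We answer it for operators, where it concerns whether the method converges at all. The usual comparison of $A=VNV^{-1}$ with $N$ loses the factor $\|V\|\,\|V^{-1}\|$, which may now be infinite. Worst-case bounds for each fixed step do not decide the matter either, since an operator can have arbitrarily long stagnation and yet converge for every right-hand side. One vector must be found that resists polynomials of all degrees.

Convergence in Hilbert space is studied under the name of Krylov solvability in [5]. The normal case rests on work of Wermer [18], Brown, Shields and Zeller [3], and Sarason [17]. The closest results we know beyond that case come from invariant subspace theory. S. Brown [4] treated subnormal operators. Kérchy [11] and Gamal' [8] treated contractions and polynomially bounded operators whose unitary asymptote contains a bilateral shift. All three control $\|p(A)\|$ by a supremum of $|p|$. We assume no such control, and we know of no earlier result that dispenses with it.

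We borrow several ideas. Critical points of products of linear forms are a standard tool in plank and polarization problems [1, 2], and the finite case of Theorem 3.2 is known in substance from that work. Maximizing a logarithmic integral to obtain a weight is the numéraire construction [10]. Combining a change of density with stable random variables comes from Nikishin–Maurey factorization [12].

Section 2 sets up the problem. Section 3 solves the stagnation system of [19] for arbitrary eigenvectors and nonnegative summable data. Section 4 develops two tools for general spectra, and Section 5 proves the main theorem. Real operators are treated in Section 6, and other norms and invariant subspaces in Section 7.

## 2. The Stagnation Equation for Operators

We use the following conventions.

1. All operators are bounded. Hilbert spaces are separable, and complex unless called real. Inner products are linear in the first argument.

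2. The limit of the GMRES residual norms is
$$\rho(A,b)=\inf\{\|p(A)b\| : p \text{ a polynomial},\ p(0)=1\}.$$
We use this definition in Banach spaces too, with real polynomials in a real space. GMRES is intended for invertible $A$, but the theorems do not need invertibility.

3. A *representing measure* is a compactly supported probability measure $\mu$ on $\mathbb C$ with $\int p\,d\mu=p(0)$ for all polynomials $p$.

4. Let $A$ act on a real or complex Banach space $\mathcal B$. A bounded real-linear map $X$ from $\mathcal B$ into complex $L^1(\mu)$ is *nondegenerate* if there is no set of positive measure on which every $Xx$ vanishes a.e. It is a *coordinate map for $A$ over $\mu$* if, in addition, it is linear over the field of $\mathcal B$ and
$$(XAx)(z)=z\,(Xx)(z).$$
For a matrix $A=V\Lambda V^{-1}$, the model is $Xb=V^{-1}b$.

In a Hilbert space, a vector $b\ne0$ stagnates for $m$ steps, $1\le m\le\infty$, exactly when
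$$\langle A^kb,b\rangle=0\quad\text{for all integers } k \text{ with } 1\le k\le m. \tag{2.1}$$
Thus $A$ and $A^*$ have the same stagnating vectors. The next fact is familiar from the theory of full operators; see [14].

**LEMMA 2.1.** *An operator $A$ on a real or complex Hilbert space has a permanently stagnating vector if and only if $\rho(A,b)>0$ for some $b$.*

*Proof.* A permanently stagnating vector has $\rho(A,b)=\|b\|$. Conversely, let $\mathcal M$ be the closed span of $\{A^kb:k\ge1\}$, and let $r$ be the component of $b$ orthogonal to $\mathcal M$. Then $\|r\|=\rho(A,b)$ and $A^kr\in\mathcal M$ for $k\ge1$. Hence $r$ satisfies (2.1) with $m=\infty$. □

**LEMMA 2.2.** *Let $N$ be normal with a permanently stagnating vector. If $A$ acts on a complex Banach space and $XA=NX$, where $X$ has dense range, then $A$ has a coordinate map over a representing measure.*

*Proof.* Let $f$ be a permanently stagnating unit vector for $N$, and let $\mu$ be its spectral measure. By (2.1), $\mu$ is representing. The reducing subspace generated by $f$ can be identified with $L^2(\mu)$, on which $N$ is multiplication by $z$. Compose $X$ with the orthogonal projection onto this subspace and the inclusion $L^2(\mu)\subset L^1(\mu)$. The result has dense range, so it is nondegenerate. □

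**Example 2.3.** Let $N$ be diagonal on $\ell^2$, with the roots of unity as its entries. The uniform distribution on the $(m+1)$st roots of unity gives a vector that stagnates for $m$ steps. However, the only representing measure on the unit circle is normalized arc length, and it is not discrete. So GMRES converges for every right-hand side, although its worst-case relative residual equals one at every step.

## 3. Eigenvalues That Force Stagnation

Let $v_j$ be eigenvectors with Gram matrix $W$, and let $b=\sum y_jv_j$. The system $\overline YWy=u$ of [19], with $Y=\operatorname{diag}(y)$, reads
$$\bar y_j\langle b,v_j\rangle=u_j\quad\text{for all }j. \tag{3.1}$$
We first solve finite systems, with a bound that does not involve $W$.

**LEMMA 3.1.** *Let $v_1,\dots,v_n$ be unit vectors in a Hilbert space, and let $u_1,\dots,u_n>0$. There is a solution $b=\sum y_jv_j$ of (3.1) such that, for every set $J$ of indices,*
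$$\Big\|\sum_{j\in J}y_jv_j\Big\|\le4\sqrt{u(J)},\qquad u(J)=\sum_{j\in J}u_j. \tag{3.2}$$

*Proof.* On the span of the $v_j$, the function
$$\Phi(x)=\sum_j u_j\log|\langle x,v_j\rangle|-\tfrac12\|x\|^2 \tag{3.3}$$
is upper semicontinuous, is finite somewhere, and tends to $-\infty$ at infinity. Let $b$ maximize it. Differentiating in the directions $x$ and $ix$ gives
$$\langle x,b\rangle=\sum_j u_ja_j,\qquad a_j=\frac{\langle x,v_j\rangle}{\langle b,v_j\rangle}.$$
Thus $b=\sum y_jv_j$ with $\bar y_j=u_j/\langle b,v_j\rangle$, which is (3.1).

Let $x$ be a unit vector in the span. Average the inequality $\Phi(b+\zeta x)\le\Phi(b)$ over the circle $|\zeta|=t$. Jensen's formula gives
$$\sum_j u_j\log^+(t|a_j|)\le t^2/2.$$
Taking $t=\sqrt e/s$ shows that $u(\{j:|a_j|>s\})\le e/s^2$. Therefore
$$\Big|\Big\langle x,\sum_{j\in J}y_jv_j\Big\rangle\Big|\le\sum_{j\in J}u_j|a_j|\le\int_0^\infty\min\{u(J),e/s^2\}\,ds=2\sqrt{e\,u(J)}.$$
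This proves (3.2). □

**THEOREM 3.2.** *Let $(v_j)$ be a finite or infinite sequence of unit vectors in a Hilbert space. If $u_j\ge0$ and $\sum u_j=1$, then (3.1) has a solution for which $b=\sum y_jv_j$ converges in norm and $\|b\|=1$.*

*Proof.* Set $y_j=0$ when $u_j=0$, and discard those indices. If finitely many remain, use Lemma 3.1.

Otherwise, apply that lemma to the first $n$ vectors, obtaining $b_n=\sum_{j\le n}y_{nj}v_j$. By (3.2), $|y_{nj}|\le4$. Along a subsequence, $y_{nj}\to y_j$ for every $j$. Inequality (3.2) also makes the tails of these sums small uniformly in $n$. Hence $\sum y_jv_j$ converges to a vector $b$, and $b_n\to b$ in norm along the subsequence. Equation (3.1) passes to the limit.

In either case, summing (3.1) gives $\|b\|^2=1$. □

**COROLLARY 3.3.** *Let $(\lambda_j)$ be a bounded finite or infinite sequence of distinct complex numbers, and let $1\le m\le\infty$. The following are equivalent.*

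*(a) Every Hilbert space operator that has all the $\lambda_j$ among its eigenvalues has a vector that stagnates for $m$ steps.*

*(b) The normal operator $\operatorname{diag}(\lambda_j)$ has such a vector.*

*(c) There are $u_j\ge0$ with $\sum u_j=1$ and $\sum u_j\lambda_j^k=0$ for all integers $k$ with $1\le k\le m$.*

*Proof.* Clearly (a) implies (b). If $f$ is a unit vector as in (b), then $u_j=|f_j|^2$ gives (c). Given (c), apply Theorem 3.2 to unit eigenvectors of $A$. Then
$$\langle A^kb,b\rangle=\sum_j\lambda_j^ky_j\langle v_j,b\rangle=\sum_j u_j\lambda_j^k,$$
and (a) follows. □

In particular, the question of [19] has an affirmative answer for all complex matrices.

## 4. Two Tools for General Spectra

For continuous spectra the preceding compactness argument is unavailable, and the integral that corresponds to (3.3) can equal $-\infty$ for every vector. We replace the argument by two lemmas. The first depends only on the spectral measure, and the second only on the coordinate map.

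### 4.1. Representing Measures and Small Exponents

Write $\mathbb D$ for the open unit disk and $\mathbb T$ for its boundary. Let $P^\infty(\mu)$ be the weak* closure of the polynomials in $L^\infty(\mu)$. We use two classical theorems.

**(S)** (Sarason [17]; see [6, Chapter VI].) A finite, positive, compactly supported measure $\mu$ is a finite or countable sum of mutually singular measures $\mu_0,\mu_1,\dots$ such that
$$P^\infty(\mu)=L^\infty(\mu_0)\oplus\bigoplus_{n\ge1}P^\infty(\mu_n).$$
For each $n\ge1$ there is a bounded simply connected domain $G_n$ for which the identity on polynomials extends to an isometric algebra isomorphism and weak* homeomorphism of $H^\infty(G_n)$ onto $P^\infty(\mu_n)$.

**(BSZ)** (Brown, Shields and Zeller [3].) A set $S\subset\mathbb D$ satisfies $\sup_S|f|=\|f\|_\infty$ for all $f\in H^\infty(\mathbb D)$ if and only if almost every point of $\mathbb T$ is a nontangential limit of points of $S$.

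A representing measure bounds $|p(0)|$ by an $L^1$ norm. We need an exponent below one, where linear duality gives no such bound.

**LEMMA 4.1.** *For every representing measure $\mu$ there is a probability measure $\nu\ll\mu$ such that*
$$\int|p|^{1/4}\,d\nu\ge\tfrac12\quad\text{for all polynomials } p \text{ with } p(0)=1. \tag{4.1}$$

*Proof.* If $\mu$ has an atom at $0$, take $\nu=\delta_0$. Assume that it does not.

*Step 1: transfer to the disk.* Integration against $\mu$ is a weak* continuous multiplicative functional on $P^\infty(\mu)$, and it sends $z$ to $0$. It is carried by one summand in (S). That summand is not $L^\infty(\mu_0)$, whose weak* continuous characters are evaluations at atoms. The weak* continuous characters of $H^\infty(G_n)$ are evaluations at points of $G_n$. Hence $0\in G_n$ for some $n\ge1$.

Let $\omega:\mathbb D\to G_n$ be conformal with $\omega(0)=0$. We obtain an isometric weak* continuous homomorphism $\iota:H^\infty(\mathbb D)\to L^\infty(\mu_n)$ with $\iota(p\circ\omega)=p$. Let $\psi$ be the image under $\iota$ of the identity function, and let $\sigma=\mu_n\circ\psi^{-1}$, a measure on $\overline{\mathbb D}$. For $f$ in the disk algebra, $\iota f=f\circ\psi$.

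If $K\subset\mathbb T$ is compact and has length zero, choose $f$ in the disk algebra that peaks on $K$. Then $f^k\to0$ weak*, so $\sigma(K)=\lim\int f^k\,d\sigma=0$. Thus $\sigma|_{\mathbb T}$ is equivalent to arc length on some set $E$, possibly empty. Approximation by dilations now gives $\iota f=f\circ\psi$ for all $f\in H^\infty(\mathbb D)$, with boundary values used on $\mathbb T$. In particular,
$$\|f\|_{L^\infty(\sigma)}=\|f\|_\infty. \tag{4.2}$$

Put $S=\mathbb D\cap\operatorname{supp}\sigma$, and write $P[\cdot]$ for the Poisson integral. The function $P[\chi_E]$ has nontangential limit $\chi_E$ a.e. By (4.2), the set $S\cup\{P[\chi_E]>1/2\}$ satisfies the norm condition in (BSZ). It follows that almost every point of $\mathbb T\setminus E$ is a nontangential limit of points of $S$.

*Step 2: a maximum principle.* Let $\mathcal U$ consist of the bounded functions on $\mathbb D$ of the form
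$$U(z)=\mathbb E|F(z)|^{1/4},$$
where $F$ is a random holomorphic function with $F(0)=1$. Here the holomorphic functions carry the topology of locally uniform convergence. Mixing distributions shows that $\mathcal U$ is convex.

By monotone convergence of integral means,
$$\mathbb E\|F\|_{H^{1/4}}^{1/4}\le\sup U. \tag{4.3}$$
The estimate $|F(z)|^{1/4}\le\|F\|_{H^{1/4}}^{1/4}/(1-|z|^2)$ then shows that $U$ is continuous.

Let $F^*$ be the nontangential maximal function for a fixed aperture. The Hardy–Littlewood maximal theorem and (4.3) give $\mathbb E\,F^*(\zeta)^{1/4}<\infty$ for almost every $\zeta\in\mathbb T$. Apply Fubini's theorem and dominated convergence, for a sequence of increasing apertures. We find that $U$ has the nontangential limit $U(\zeta)=\mathbb E|F(\zeta)|^{1/4}$ a.e. In particular, $U$ is defined $\sigma$-a.e. Taking expectations in $|F|^{1/4}\le P[|F|^{1/4}]$ gives $U\le P[U]$.

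The bound $U\le\|U\|_{L^\infty(\sigma)}$ holds a.e. on $E$, and on $S$ by continuity. By Step 1 it holds a.e. on $\mathbb T$. Consequently
$$1=U(0)\le\sup_{\mathbb D}U\le\|U\|_{L^\infty(\sigma)}. \tag{4.4}$$

*Step 3: a closed convex set.* In real $L^\infty(\sigma)$, let
$$\mathcal C=\{h: h\ge U\ \ \sigma\text{-a.e. for some }U\in\mathcal U\}.$$
We claim that this convex set is weak* closed. By the Krein–Šmulian theorem it suffices to consider its intersections with closed balls. Such an intersection is weak* closed if it is norm closed in $L^2(\sigma)$. So suppose that $U_k\le h_k\le M$ with $U_k\in\mathcal U$, and that $h_k\to h$ $\sigma$-a.e.

By (4.4), $U_k\le M$ throughout $\mathbb D$. Closed balls of $H^{1/4}$ are compact for locally uniform convergence, so (4.3) makes the distributions of the associated $F_k$ tight. Pass to a subsequence that converges in distribution to some $F$. Then $F(0)=1$, and
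$$U(z):=\mathbb E|F(z)|^{1/4}\le\liminf_k U_k(z)\le M\qquad(z\in\mathbb D).$$
Hence $U\in\mathcal U$, and $U\le h$ $\sigma$-a.e. in $\mathbb D$.

We also have $U_k\le P[h_k\chi_E+M\chi_{\mathbb T\setminus E}]$, and therefore $U\le P[h\chi_E+M\chi_{\mathbb T\setminus E}]$. Taking boundary values gives $U\le h$ a.e. on $E$. Thus $h\in\mathcal C$.

*Step 4: separation.* By (4.4), the constant $1/2$ is not in $\mathcal C$. There is therefore a real $\eta\in L^1(\sigma)$ with
$$\int h\eta\,d\sigma>\tfrac12\int\eta\,d\sigma\qquad(h\in\mathcal C).$$
The set $\mathcal C$ is nonempty and is stable under addition of bounded nonnegative functions. Hence $\eta\ge0$ and $\eta\ne0$, and we may assume $\int\eta\,d\sigma=1$. If $p(0)=1$, then $|p\circ\omega|^{1/4}\in\mathcal C$. So $\nu=(\eta\circ\psi)\mu_n$ satisfies (4.1). □

### 4.2. A Substitute for the Condition Number

We now find a weight $w$ that is large enough to control all vectors in the unit ball, and small enough to be nearly attained by one random vector.

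**LEMMA 4.2.** *Let $\nu$ be a probability measure, let $\mathcal B$ be a real or complex Banach space, and let $X:\mathcal B\to L^1(\nu)$ be bounded, real-linear and nondegenerate. There are a function $w$ with $0<w<\infty$ a.e. and a random vector $g$ in $\mathcal B$ such that*
$$\int\frac{|Xx|^{1/2}}{w}\,d\nu\le\|x\|^{1/2}\qquad(x\in\mathcal B), \tag{4.5}$$
$$\mathbb E\int\frac{w}{|X(b+g)|^{1/2}}\,d\nu\le40\qquad(b\in\mathcal B), \tag{4.6}$$
*and $\mathbb P\{\|g\|>t\}\le t^{-1/2}$ for all $t>0$.*

*Proof. The weight.* Let $\mathcal G$ be the closed convex hull, in real $L^2(\nu)$, of $\{|Xx|^{1/2}:\|x\|\le1\}$. It is bounded and hence weakly compact. For $\varepsilon>0$, the continuous concave functional $\phi\mapsto\int\log(\varepsilon+\phi)\,d\nu$ has a maximizer $\phi_\varepsilon$ on $\mathcal G$. Differentiating toward any $\phi\in\mathcal G$ gives
$$\int\frac{\phi}{\varepsilon+\phi_\varepsilon}\,d\nu\le\int\frac{\phi_\varepsilon}{\varepsilon+\phi_\varepsilon}\,d\nu\le1.$$
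With the convention $0/0=0$, the set
$$\mathcal W=\Big\{w\in L^2(\nu): w\ge0,\ \int\frac{\phi}{w}\,d\nu\le1\text{ for all }\phi\in\mathcal G\Big\}$$
is convex, and it is norm closed by Fatou's lemma. It is therefore weakly closed. A weak limit point $w$ of $\varepsilon+\phi_\varepsilon$ as $\varepsilon\to0$ belongs to $\mathcal G\cap\mathcal W$. This gives (4.5), and nondegeneracy gives $w>0$ a.e.

*A summable family.* Since $w\in\mathcal G$ and $w>0$, for each $k\ge1$ there is a finite convex combination
$$s_k=\sum_l\alpha_{kl}|X\xi_{kl}|^{1/2},\qquad\|\xi_{kl}\|\le1,$$
with $\nu\{s_k<w/2\}\le4^{-k}$. Enumerate the vectors $(2^{-k}\alpha_{kl})^2\xi_{kl}$ as $x_1,x_2,\dots$. Then
$$\sum_i\|x_i\|^{1/2}\le1,\qquad s:=\sum_i|Xx_i|^{1/2}=\sum_k2^{-k}s_k\in L^2(\nu).$$
At almost every point there is a first index $k$ with $s_k\ge w/2$. The set where this index equals $k$ has measure at most $4^{1-k}$, and $w/s\le2^{k+1}$ on it. Hence
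$$\int\frac ws\,d\nu\le\sum_{k\ge1}2^{k+1}4^{1-k}=8. \tag{4.7}$$

*The random vector.* Let $\theta_i=\gamma_i^{-2}$, where the $\gamma_i$ are independent standard real Gaussians. These are Lévy variables, so
$$\mathbb E e^{-t\theta_i}=e^{-\sqrt{2t}}\quad(t\ge0),$$
and their characteristic function has modulus $e^{-|t|^{1/2}}$. The Laplace transform shows that $\sum\theta_i\|x_i\|$ has the distribution of $(\sum\|x_i\|^{1/2})^2\theta_1$. Thus
$$g=\sum_i\theta_ix_i$$
converges absolutely almost surely, and $\mathbb P\{\|g\|>t\}\le\mathbb P\{\theta_1>t\}\le t^{-1/2}$.

The series $Z(z)=Xb(z)+\sum\theta_iXx_i(z)$ gives a jointly measurable version of $X(b+g)$. Fix $z$ with $0<s=s(z)<\infty$. Either the real parts or the imaginary parts of the numbers $Xx_i(z)$ form a sequence $(a_i)$ with $\sum|a_i|^{1/2}\ge s/2$. By Fourier inversion, the corresponding part of $Z(z)$ has a density bounded by
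$$\frac1{2\pi}\int_{\mathbb R}e^{-s|t|^{1/2}/2}\,dt=\frac8{\pi s^2}.$$
Consequently $\mathbb P\{|Z(z)|\le\tau\}\le16\tau/(\pi s^2)$, and
$$\mathbb E|Z(z)|^{-1/2}\le\int_0^\infty\min\Big\{1,\frac{16}{\pi s^2y^2}\Big\}\,dy=\frac8{\sqrt\pi\,s}\le\frac5s.$$
Tonelli's theorem and (4.7) now give (4.6). □

## 5. Normal Stagnation Is Inherited

The two lemmas combine to give a lower bound with an absolute constant.

**THEOREM 5.1.** *Let $A$ act on a real or complex Banach space $\mathcal B$, and suppose that $A$ has a coordinate map over a representing measure. There is a random vector $g$ in $\mathcal B$ such that, for every $b\in\mathcal B$ and $t>0$,*
$$\mathbb P\{\|g\|>t\}\le t^{-1/2},\qquad\mathbb P\{\rho(A,b+g)\le t\}\le160\,t^{1/2}.$$
*In particular, for each $b$ we have $\rho(A,b+g)>0$ almost surely.*

*Proof.* Let $X$ be a coordinate map over the representing measure $\mu$, and let $\nu=h\mu$ be given by Lemma 4.1. Replacing $X$ by $(1+h)^{-1}X$ gives a coordinate map over $\nu$. Take $w$ and $g$ from Lemma 4.2, and put
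$$c=b+g,\qquad I=\int w\,|Xc|^{-1/2}\,d\nu.$$
Then $\mathbb EI\le40$, so almost surely $I<\infty$ and $Xc\ne0$ a.e.

We have $Xp(A)c=p\,Xc$. For every $p$ with $p(0)=1$, inequality (4.1), the Cauchy–Schwarz inequality and (4.5) give
$$\frac12\le\int|p|^{1/4}\,d\nu\le\Big(\int\frac{|Xp(A)c|^{1/2}}{w}\,d\nu\Big)^{1/2}I^{1/2}\le\|p(A)c\|^{1/4}I^{1/2}.$$
Hence $\rho(A,c)\ge1/(16I^2)$. By Markov's inequality,
$$\mathbb P\{\rho(A,c)\le t\}\le\mathbb P\{I\ge1/(4\sqrt t)\}\le160\sqrt t.\qquad\square$$

A Borel set is *Haar null* if some Borel probability measure vanishes on all its translates. This is a standard substitute for Lebesgue measure zero in separable infinite-dimensional spaces. We can now prove the main result.

**THEOREM 5.2.** *Let $N$ be a normal operator with a permanently stagnating vector, and let $A$ be a Hilbert space operator. Suppose that either*

*(i) $AV=VN$ for some injective operator $V$, or*

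*(ii) $XA=NX$ for some operator $X$ with dense range.*

*Then $A$ has a permanently stagnating vector. In case (ii), the right-hand sides for which the GMRES residuals tend to zero form a Haar null set.*

*Proof.* In case (ii), Lemma 2.2 allows us to apply Theorem 5.1. The function $\rho(A,\cdot)$ is upper semicontinuous, so its zero set is Borel. The distribution of $g$ vanishes on every translate of this set. In particular, $\rho(A,\cdot)$ is positive somewhere, and Lemma 2.1 gives a permanently stagnating vector.

In case (i), we have $V^*A^*=N^*V^*$, and $V^*$ has dense range. Apply case (ii) to $A^*$ and $N^*$, and recall that (2.1) is unchanged by taking adjoints. □

The maps $V$ and $X$ may be inclusions of one Hilbert space in another. Thus permanent stagnation of a normal operator cannot be removed by passing to a stronger or weaker Hilbert norm, even an inequivalent one, provided the inclusion is continuous and dense and the operator remains bounded.

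**Example 5.3.** The converse of Theorem 5.2 is false. Let $A$ be multiplication by $z$ on the space of functions on $\mathbb T$ with
$$\|f\|^2=\sum_{k\in\mathbb Z}(1+k^2)|\hat f(k)|^2<\infty.$$
This operator is invertible, and the constant function stagnates permanently. Let $\lambda_j$ enumerate the roots of unity, and put $Xf=(2^{-j}f(\lambda_j))_j\in\ell^2$. Then $X$ is injective with dense range, and $XA=NX$ for the operator $N$ of Example 2.3. So a change of basis with infinite condition number can create permanent stagnation from a normal operator that has none.

## 6. Permanent Stagnation of Real Operators

An operator on a complexified Hilbert space $\mathcal H_{\mathbb R}+i\mathcal H_{\mathbb R}$ is *real* if it preserves $\mathcal H_{\mathbb R}$. A real matrix can stagnate for a complex right-hand side and for no real one [19, §6.2]. This cannot happen when the stagnation is inherited from a normal operator.

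**THEOREM 6.1.** *Let $A$ be real.*

*(a) Under either hypothesis of Theorem 5.2, $A$ has a real permanently stagnating vector.*

*(b) If some eigenvalues $\lambda_j$ of $A$ satisfy Corollary 3.3(c), with $1\le m\le\infty$, then $A$ has a real vector that stagnates for $m$ steps.*

*Proof.* In (a), one of the real operators $A$ and $A^*$ has a coordinate map over a representing measure. Its restriction to $\mathcal H_{\mathbb R}$ is still nondegenerate. Apply Theorem 5.1 and Lemma 2.1 in that real space.

For (b), choose unit eigenvectors $v_j$. If $m=\infty$, the formula $(Xx)(\bar\lambda_j)=\langle x,v_j\rangle$ defines a coordinate map for $A^*$ over the representing measure $\sum u_j\delta_{\bar\lambda_j}$. The same argument applies.

If $m<\infty$, recall that a barycenter in a finite-dimensional space is a finite convex combination of the points averaged. We may therefore assume that there are finitely many $u_j$, all positive. Let $b$ maximize (3.3) over $\mathcal H_{\mathbb R}$. A maximizer exists in the real span of the real and imaginary parts of the $v_j$. For all real $x$,
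$$\langle x,b\rangle=\operatorname{Re}\sum_j u_j\frac{\langle x,v_j\rangle}{\langle b,v_j\rangle}.$$
Taking $x=A^{*k}b$ gives $\langle b,A^kb\rangle=\operatorname{Re}\sum u_j\bar\lambda_j^k$. This is one for $k=0$ and zero for $1\le k\le m$. □

## 7. Other Norms and Invariant Subspaces

Eigenvalues that force permanent stagnation also prevent convergence in every Banach space, for every method whose iterates lie in the Krylov spaces.

**COROLLARY 7.1.** *Let $A$ act on a complex Banach space $\mathcal B$. If some eigenvalues $\lambda_j$ of $A$ satisfy Corollary 3.3(c) with $m=\infty$, then $\rho(A,b)>0$ for some $b\in\mathcal B$.*

*Proof.* Apply Lemma 4.1 to $\sum u_j\delta_{\lambda_j}$, obtaining $\nu=\sum\nu_j\delta_{\lambda_j}$. Discard the indices with $\nu_j=0$, and choose unit eigenvectors $v_j$. On the dual space $\mathcal B'$, define $(Xx)(\lambda_j)=x(v_j)$. Lemma 4.2 gives weights $w_j$ satisfying (4.5), and an element $c\in\mathcal B'$ with $\sum\nu_jw_j|c(v_j)|^{-1/2}<\infty$.

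By the Cauchy–Schwarz inequality, the series
$$q(x)=\sum_j\nu_j\,|x(v_j)/c(v_j)|^{1/4}$$
converges uniformly on bounded subsets of $\mathcal B'$. Hence $\{q<1/2\}$ is a neighborhood of zero in the bounded weak* topology. By (4.1), it is disjoint from the convex set $\{c\circ p(A):p(0)=1\}$.

The bounded weak* topology is locally convex, and its continuous linear functionals are evaluations at vectors of $\mathcal B$ [7, §V.5]. Separation therefore gives $b\in\mathcal B$ with $\operatorname{Re}c(p(A)b)\ge1$ whenever $p(0)=1$. Thus $\rho(A,b)\ge1/\|c\|$. □

This extends Wermer's obstruction to spectral synthesis [18] beyond normal operators. If $A$ is invertible, the closed Krylov space of this $b$ is not spanned by the eigenvectors it contains, since they all lie in the closed span of $Ab,A^2b,\dots$.

**Example 7.2.** Let $(\lambda_j)$ enumerate the points $(1-2^{-k})e^{2\pi il/2^k}$, for $k\ge1$ and $0\le l<2^k$. By (BSZ), restriction to these points is an isometry of $H^\infty(\mathbb D)$ into $\ell^\infty$. It is weak* continuous, so its preadjoint is onto. Hence $p(0)=\sum a_jp(\lambda_j)$ for all polynomials, with some $a\in\ell^1$. The vector $(|a_j|^{1/2})$ then has a positive limit residual for $\operatorname{diag}(\lambda_j)$. By Lemma 2.1 and Corollary 3.3, every Hilbert space operator with these eigenvalues has a permanently stagnating vector.

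Our last result holds even in spaces such as $\ell^1$, where some operators have no nontrivial closed invariant subspace [15].

**COROLLARY 7.3.** *Let $N$ be a normal operator with a closed invariant subspace that is not invariant under $N^*$. If $T$ acts on a complex Banach space and $XT=NX$, where $X$ has dense range, then $T$ has a nontrivial closed invariant subspace.*

*Proof.* Let $\mu$ be a scalar spectral measure of $N$, so that multiplication by $z$ on $L^2(\mu)$ is a direct summand of $N$. The hypothesis excludes $\bar z\in P^\infty(\mu)$. By (S), there are $\lambda\in\mathbb C$ and $h\in L^1(\mu)$ with $p(\lambda)=\int ph\,d\mu$ for all polynomials. The Cauchy–Schwarz inequality gives $\rho(N-\lambda,|h|^{1/2})>0$.

By Lemmas 2.1 and 2.2 and Theorem 5.1, $\rho(T-\lambda,c)>0$ for some $c$. The closed span of $\{(T-\lambda)^kc:k\ge1\}$ is invariant and does not contain $c$. If it is nonzero, we are done. Otherwise $c$ is an eigenvector, and its span is a proper subspace because the hypotheses force infinite dimension. □

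For example, $N$ may be the bilateral shift, with no restriction on the growth of $\|T^k\|$.

## 8. Conclusions

Permanent stagnation of a normal operator passes to every Hilbert space operator intertwined with it as in Theorem 5.2, whatever the conditioning of the intertwining map. For real operators it occurs for a real right-hand side. A bounded finite or countable set of eigenvalues forces stagnation for all eigenvectors exactly when it does so for orthonormal ones.

The random vector in Theorem 5.1 depends on the operator, and we make no claim for a noise distribution prescribed in advance. Example 5.3 shows that ill-conditioning can also create stagnation that the normal operator does not have. A description of that second kind of permanent stagnation is not given here.
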